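# Where the Law of the Iterated Logarithm for Nearest Neighbor Density Estimators Can Be Improved

Claude

*Autonomous unpublished manuscript*

Ralescu (1995) proved that the relative error of the $k_n$ nearest neighbor estimator of a multivariate density $f$ at a point $x$, divided by $(2\log\log n/k_n)^{1/2}$, has upper limit 1 almost surely. We determine on which sets of values of $f(x)$ this constant can be lowered by an arbitrary function of the same $k_n$ neighbors. We assume that $f$ varies negligibly near $x$, as it does under Ralescu's conditions, and that $k_n$ grows smoothly with an exponent $\gamma\in[0,1]$. Powers of $n$ have $\gamma=1$ and powers of $\log n$ have $\gamma=0$. For $0<c\le1$, the values at which an estimator has a constant below $c$ form a countable set if $c^2\le1-\gamma$. Otherwise the largest possible logarithmic packing dimension of this set is exactly $1-(1-c^2)/\gamma$. In particular, its Hausdorff dimension is always zero. We also give a deterministic characterization of the sets on which a constant below $c$ can be achieved. On an uncountable set of logarithmic dimension $d$, the best constant lies between $\kappa=(1-\gamma+\gamma d)^{1/2}$ and $(1+\kappa)/2$, and both extremes occur.

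*Key words and phrases:* nearest neighbor, density estimation, law of the iterated logarithm, lower bounds, superefficiency, metric entropy.

## 1. Introduction and Background

Let $X_1,X_2,\dots$ be independent observations from a density $f$ on $\mathbf R^p$, and fix a point $x$ with $f(x)>0$. Let $X_{(1)},\dots,X_{(k)}$ be the $k=k_n$ points among $X_1,\dots,X_n$ that are closest to $x$, in order of distance, and put $R_n=\|X_{(k)}-x\|$. The estimator of Loftsgaarden and Quesenberry (1965) is
$$g_n^*=\frac{k_n}{nc_0R_n^p},$$
where $c_0$ is the volume of the unit ball. Building on Kiefer (1972), Ralescu (1995) established the law of the iterated logarithm (LIL)
$$\limsup_{n\to\infty}\pm\sqrt{\frac{k_n}{2\log\log n}}\,[g_n^*-f(x)]=f(x)\qquad\text{a.s.}\tag{1.1}$$
It holds when $f$ is Lipschitz at $x$ and $k_n$ is a regular sequence with $k_n/\log\log n\to\infty$ and
$$k_n^{p+2}=o\big(n^2(\log\log n)^p\big).\tag{1.2}$$
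In his extension to spherically symmetric kernels $K$, the constant is multiplied by $(c_0\int K^2)^{1/2}$. This factor is at least 1 if $K$ vanishes outside the unit ball. Thus kernel weighting of the $k_n$ neighbors does not improve (1.1).

We ask whether any other use of them does. By an *nn estimator* we mean a sequence $T=(T_n)$ in which $T_n$ is an arbitrary positive Borel function of $(X_{(1)},\dots,X_{(k_n)})$. This allows weighted and bias-corrected estimators, as well as rules that use these points to select a smaller number of neighbors. By the Hewitt–Savage law,
$$\Lambda(T,f)=\limsup_{n\to\infty}\sqrt{\frac{k_n}{2\log\log n}}\,\frac{|T_n-f(x)|}{f(x)}$$
is almost surely constant, and (1.1) gives $\Lambda(g^*,f)=1$. Hodges' device makes $\Lambda$ vanish at any prescribed value of $f(x)$. The problem is to describe the sets of values on which $\Lambda$ can be brought below a given level.

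Much is known about the LIL for specified local estimators; see Deheuvels and Mason (1994) and Arcones (1997). For arbitrary estimators, the closest results known to us are parametric. Le Cam (1953) showed that superefficiency in the distributional sense is confined to a Lebesgue null set. Vovk (2009) showed that, for a real parameter and asymptotically normal estimators, this set is countable. Farrell (1964) found the iterated logarithm to be unavoidable in sequential testing. Duchi and Haque (2024) proved a worst-case lower bound of order $(\log\log n/n)^{1/2}$ for time-uniform estimation, sharp up to a constant factor. We borrow from Vovk the idea of matching the sample size to the distance between two exceptional points, and from Duchi and Haque that of adding testing errors over successive scales. To our knowledge, the sets on which an LIL constant can be lowered have not been characterized, even for a normal mean.

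The answer depends on the growth of $k_n$, although (1.1) does not. Suppose that $\log k_n$ behaves like $(\log n)^\gamma$, and write $r_n$ for the rate in (1.1). The neighbors are largely replaced whenever $\log n$ increases by a constant, but $r_n$ is halved only after $\log n$ has increased by about $(\log n)^{1-\gamma}$. To keep apart two values at relative distance just over $2cr_n$, an estimator must therefore pass about $(\log n)^{1-\gamma}$ nearly independent tests. Each has an error probability of at least about $(\log n)^{-c^2}$. This is the source of a transition at $c^2=1-\gamma$.

Section 2 states our assumptions and proves the lower bound. Section 3 constructs estimators showing that the necessary condition of Section 2 is also sufficient, and derives sharp bounds for the best constant on an arbitrary set of values. Three probabilistic lemmas are proved in the Appendix.

## 2. The Lower Bound

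Throughout the paper we assume that $k_n/n\to0$ and that, for some $\gamma\in[0,1]$,
$$\sqrt{\frac{2\log\log n}{k_n}}\sim r_n:=e^{-\varphi(\log n)},\qquad \varphi(t)\to\infty,\qquad \varphi'(t)=t^{\gamma-1+o(1)}\quad(t\to\infty),\tag{2.1}$$
where $\varphi$ has a continuous, positive and bounded derivative on $[0,\infty)$. The condition holds with $\gamma=1$ if $k_n\sim n^a$, $0<a<1$, and with $\gamma=0$ if $k_n\sim(\log n)^a$, $a>0$. For $0<\gamma<1$ it holds if $k_n\sim\exp\{(\log n)^\gamma\}$.

Let $\mathcal F$ be the class of densities with $f(x)>0$ such that, for every $M>0$,
$$\sup\{|f(u)-f(x)|:\|u-x\|\le M(k_n/n)^{1/p}\}=o(r_n).\tag{2.2}$$
It contains all densities that are positive and constant near $x$. Under (1.2) it contains all densities that are positive and Lipschitz at $x$.

It is convenient to work with $\theta=\log f(x)$ and $\hat\theta_n=\log g_n^*$. Then
$$\Lambda(T,f)=\limsup_{n\to\infty}|\log T_n-\theta|/r_n .$$
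The set to be studied is
$$V_c(T)=\{\log f(x):f\in\mathcal F,\ \Lambda(T,f)<c\}.$$
A value belongs to it as soon as one density with that value has a constant below $c$.

For a bounded set $S\subset\mathbf R$, let $N_J(S)$ be the least number of sets of diameter at most $2^{-J}$ that cover $S$. Put
$$\operatorname{ldim}S=\inf\{d>0:\log N_J(S)=O(J^d)\}\in[0,1].$$
Indices of this kind go back to Kolmogorov and Tikhomirov (1959). The *logarithmic packing dimension* $\operatorname{Ldim}S$ of an arbitrary set $S$ is the infimum of $\sup_m\operatorname{ldim}S_m$ over all countable covers of $S$ by bounded sets $S_m$. It is the same on the scale of $f(x)$ as on that of $\theta$. We also put
$$\kappa(d)=\sqrt{1-\gamma+\gamma d}\qquad\text{and, if }\gamma>0,\qquad\beta(u)=1-\frac{1-u^2}{\gamma},$$
so that $\beta(\kappa(d))=d$.

A number $\delta\in(0,1]$ has *level* $i$ if $2^{-i}<\delta\le2^{1-i}$. When $\gamma>0$, we call a bounded set $S$ *$c$-thin* if there are numbers $u_i(\theta)\in[0,2]$, for $i\ge1$ and $\theta\in S$, such that
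$$\sup_{\theta\in S}\ \sum_{i\ge1}i^{-\beta(u_i(\theta))}<\infty\tag{2.3}$$
and
$$u_i(\theta)+u_i(\theta')\le2c\quad\text{whenever }\theta,\theta'\in S\text{ and }|\theta-\theta'|\text{ has level }i.\tag{2.4}$$
One may think of $u_i(\theta)r_n$ as the error allowed to $\hat\theta_n$ while $r_n$ has level $i$. Condition (2.3) limits how often this allowance can be small. Condition (2.4) says that the allowances of two competing values must fit together.

**THEOREM 1.** *Assume (2.1). Let $T$ be any nn estimator and let $0<c\le1$.*

(a) *If $c^2\le1-\gamma$, then $V_c(T)$ is at most countable.*

(b) *If $\gamma>0$, then $V_c(T)$ is a countable union of sets, each of which is $c'$-thin for some $c'<c$.*

(c) *If $c^2>1-\gamma$, then each of these sets has $\operatorname{ldim}<\beta(c)$. Consequently*
$$\operatorname{Ldim}V_c(T)\le1-\frac{1-c^2}{\gamma}.$$

*Proof.* There are four steps. We first turn the almost sure bound into the convergence of a series of error probabilities in a one-parameter model. Next we compare two parameter values at one sample size. We then add these comparisons over all sample sizes matched to the distance between the two values. A counting argument finally gives the dimension. The letter $C$ denotes constants that may change from line to line.

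*Step 1: Reduction to a series.* Let $D_j=\{n:j\le\log n<j+1\}$ for $j\ge1$. The first lemma is the usual estimate behind the upper half of an LIL. The second is a converse Borel–Cantelli lemma for symmetric events.

**LEMMA 1.** *Let $f\in\mathcal F$. Uniformly for $y$ in compact subsets of $(0,\infty)$,*
$$P_f\{|\hat\theta_n-\theta|\ge yr_n\text{ for some }n\in D_j\}\le j^{-y^2+o(1)}.$$
*In particular, $\Lambda(g^*,f)\le1$.*

**LEMMA 2.** *Suppose that the indicator of $A_n$ is a symmetric function of $X_1,\dots,X_n$, and that almost surely only finitely many $A_n$ occur. Then $\sum_j\max_{n\in D_j}P_f(A_n)<\infty$.*

Let $Q_{n,\theta}$ be the law of the $k$ points nearest to $x$ in a homogeneous Poisson process of intensity $ne^\theta$. On the set of $k$-tuples ordered by distance from $x$, its density is
$$(ne^\theta)^k e^{-G},\qquad G=ne^\theta c_0R_n^p.\tag{2.5}$$
We regard $R_n$, $\hat\theta_n$ and $T_n$ as functions of the $k$-tuple. The family (2.5) has a monotone likelihood ratio in $\hat\theta_n$.

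Under $Q_{n,\theta}$, the variable $G$ is a sum of $k$ independent standard exponentials, and $\hat\theta_n=\theta+\log(k/G)$. Hence $\xi_n=(\hat\theta_n-\theta)/r_n$ has a continuous law that does not depend on $\theta$. The moderate deviation principle (Dembo and Zeitouni, 1998, Theorem 3.7.1) gives $\log P\{\pm(G-k)>ka\}\sim-ka^2/2$ when $a\to0+$ and $ka^2\to\infty$. Since $k_nr_n^2\sim2\log\log n$, it follows that
$$P\{\pm\xi_n>y\}=(\log n)^{-y^2+o(1)}.\tag{2.6}$$
By monotonicity this is uniform for $y$ in compact subsets of $[0,\infty)$.

**LEMMA 3.** *Let $f\in\mathcal F$, let $P_n$ be the law of $(X_{(1)},\dots,X_{(k_n)})$, and let $\eta>0$. For all large $n$ and all Borel sets $A$:*

(i) $Q_{n,\theta}(A)\le(\log n)^\eta P_n(A)+(\log n)^{-2}$;

(ii) *if $P_n(A)\ge1/2$, then $Q_{n,\theta}(A)\ge(\log n)^{-\eta}$.*

The set $V_c(T)$ is the union of the sets $V_b(T)$ over rational $b\in(0,c)$, so it suffices to treat one such $b$. Choose $\varepsilon>0$ with $b+6\varepsilon<c$, and put
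$$q_n(\theta)=Q_{n,\theta}\{|\log T_n-\theta|>br_n\},\qquad\bar q_j(\theta)=\max_{n\in D_j}q_n(\theta).$$
For $m\ge3$, let $S_m$ consist of those $\theta\in[-m,m]$ for which
$$\sum_{j\ge1}j^{-\varepsilon^2}\bar q_j(\theta)\le m\qquad\text{and}\qquad1-q_n(\theta)\ge(\log n)^{-\varepsilon^2}\ \text{ for all }n\ge m.\tag{2.7}$$
If $\Lambda(T,f)<b$, Lemma 2 applies to the events $\{|\log T_n-\theta|>br_n\}$. Lemma 3 with $\eta=\varepsilon^2$ then shows that $\theta\in S_m$ for some $m$. Thus $V_b(T)\subset\bigcup_mS_m$. From now on $m$ is fixed, and all estimates are uniform over points of $S_m$.

*Step 2: Two values at one sample size.* Define $z_n(\theta)\in[0,\infty]$ by $q_n(\theta)=(\log n)^{-z_n(\theta)^2}$. We claim that, for large $n$ and $\theta,\theta'\in S_m$,
$$2br_n<|\theta-\theta'|\le(2b+\varepsilon)r_n\quad\Longrightarrow\quad z_n(\theta)+z_n(\theta')\le2b+7\varepsilon.\tag{2.8}$$

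By symmetry we may write $\theta'=\theta+\Delta r_n$ with $2b<\Delta\le2b+\varepsilon$. Choose $y\in[-\infty,\infty]$ such that $P\{\xi_n>y\}=q_n(\theta)$. The event $\{|\log T_n-\theta'|\le br_n\}$ is contained in $\{|\log T_n-\theta|>br_n\}$. The latter has the same $Q_{n,\theta}$-probability as the likelihood ratio region $\{\hat\theta_n>\theta+yr_n\}$. By the Neyman–Pearson lemma,
$$1-q_n(\theta')\le P\{\xi_n>y-\Delta\}.$$
Now (2.7) shows that $P\{\xi_n\le y\}$ and $P\{\xi_n>y-\Delta\}$ are both at least $(\log n)^{-\varepsilon^2}$. By (2.6), this forces $-2\varepsilon\le y\le\Delta+2\varepsilon$. A second use of (2.6) gives
$$q_n(\theta)\ge P\{\xi_n>y+2\varepsilon\}\ge(\log n)^{-(y+3\varepsilon)^2},$$
$$q_n(\theta')\ge P\{-\xi_n>\Delta-y+2\varepsilon\}\ge(\log n)^{-(\Delta-y+3\varepsilon)^2}.$$
Hence $z_n(\theta)+z_n(\theta')\le\Delta+6\varepsilon$, which proves (2.8).

*Step 3: Adding over sample sizes.* Let $\theta,\theta'\in S_m$ have a distance $\delta$ of large level $i$. Define $t$ by $2be^{-\varphi(t)}=\delta$, so that $\varphi(t)=i\log2+O(1)$. Put
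$$t'=\min\Big\{2t,\ \varphi^{-1}\Big(\varphi(t)+\log\big(1+\tfrac{\varepsilon}{2b}\big)\Big)\Big\}.$$
The hypothesis of (2.8) holds whenever $t<\log n\le t'$. By (2.1) and the mean value theorem, $t'-t$ is bounded away from zero and is at least $t^{1-\gamma-o(1)}$. These values of $n$ therefore meet at least $\max\{1,t^{1-\gamma-o(1)}\}$ of the blocks $D_j$. Since $\varphi'$ is bounded, all these blocks satisfy $|\varphi(j)-i\log2|\le C_1$ for a constant $C_1$.

For every $\vartheta\in S_m$ and every $i\ge1$, put
$$w_i(\vartheta)=\sum_{j:\ |\varphi(j)-i\log2|\le C_1}j^{-\varepsilon^2}\bar q_j(\vartheta).$$
Each $j$ occurs for a bounded number of levels $i$, so (2.7) gives
$$\sum_{i\ge1}w_i(\vartheta)\le Cm.\tag{2.9}$$

From each block that is met, select one $n$ with $t<\log n\le t'$. Let $y$ be a median of the corresponding numbers $z_n(\theta)$, and put $y'=2b+7\varepsilon-y\ge0$. At least half of the selected $n$ have $z_n(\theta)\le y$. By (2.8), at least half have $z_n(\theta')\le y'$. Hence
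$$w_i(\theta)\ge t^{1-\gamma-y^2-\varepsilon^2-o(1)},\qquad w_i(\theta')\ge t^{1-\gamma-y'^2-\varepsilon^2-o(1)}.\tag{2.10}$$

Suppose that $c^2\le1-\gamma$. Then $\min(y,y')^2+\varepsilon^2\le(b+5\varepsilon)^2<1-\gamma$, and (2.10) contradicts (2.9) once $i$ is large. So the distances between distinct points of $S_m$ are bounded away from zero, and $S_m$ is finite. This proves (a).

Suppose that $\gamma>0$. Let $u_i(\vartheta)$ be the smallest $u\in[0,2]$ for which
$$i^{-\beta(u)}\le w_i(\vartheta)+i^{-2}.$$
Such a $u$ exists because $\beta(2)>2$, and (2.3) follows from (2.9). Integration of (2.1) gives $\varphi(t)=t^{\gamma+o(1)}$, so that $t=i^{1/\gamma+o(1)}$. For large $i$, (2.10) therefore yields
$$w_i(\theta)\ge i^{-\beta(y+2\varepsilon)},\qquad w_i(\theta')\ge i^{-\beta(y'+2\varepsilon)}.$$
It follows that $u_i(\theta)+u_i(\theta')\le2b+11\varepsilon$. For the finitely many remaining levels, redefine $u_i$ to be zero; this does not affect (2.3). Thus $S_m$ is $(b+6\varepsilon)$-thin. Subsets of a $c'$-thin set are $c'$-thin, so (b) is proved.

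*Step 4: Counting.* Let $c^2>1-\gamma$, and let $S$ be $c'$-thin with $c'<c$. Increasing $c'$ if necessary, we may assume that $\beta(c')\ge0$. Fix $J$ and put
$$I(\theta)=\{i\le J:u_i(\theta)\le c'\}.$$
Each $i\in I(\theta)$ contributes at least $J^{-\beta(c')}$ to (2.3). Hence $|I(\theta)|\le B:=\lfloor CJ^{\beta(c')}\rfloor$. Divide $S$ into at most $(J+1)^B$ classes according to the value $I$ of $I(\theta)$.

By (2.4), two points of the same class cannot have a distance of level $i$ with $i\le J$ and $i\notin I$. For such $i$, a subset of the class with diameter at most $2^{1-i}$ already has diameter at most $2^{-i}$. For $i\in I$, it can be cut into two sets of diameter at most $2^{-i}$. Starting from a bounded number of sets of diameter at most 1, we obtain
$$N_J(S)\le C(J+1)^B2^B.$$
Thus $\log N_J(S)=O(J^{\beta(c')}\log J)$ and $\operatorname{ldim}S\le\beta(c')<\beta(c)$. ∎

**COROLLARY 1.** *Assume (2.1). For every nn estimator $T$ there is a set $Z\subset(0,\infty)$ of packing dimension zero, and hence of Hausdorff dimension zero, such that*
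$$\limsup_{n\to\infty}\sqrt{\frac{k_n}{2\log\log n}}\,|T_n-f(x)|\ge f(x)\qquad a.s.$$
*for every $f\in\mathcal F$ with $f(x)\notin Z$. If $\gamma=0$, then $Z$ may be taken countable.*

*Proof.* Take $Z=\exp V_1(T)$ and apply Theorem 1. A bounded set with $\operatorname{ldim}<1$ has $\log N_J=o(J)$, and so has box dimension zero. ∎

*Remarks.*

1. The restriction to $k_n$ neighbors cannot be dropped. If $k_n\sim n^a$ with $a<2/(p+2)$, then (1.1) with a slightly larger exponent gives a faster rate for every density that is positive and Lipschitz at $x$.

2. The absolute value in the definition of $\Lambda$ is also needed, because multiplying $g_n^*$ by $1+r_n$ trades one sign of (1.1) against the other.

## 3. Estimators That Attain the Bound

We now show that the necessary condition in Theorem 1(b) is sufficient.

**THEOREM 2.** *Assume (2.1) with $\gamma>0$. For $S\subset\mathbf R$ and $0<c\le1$, the following are equivalent.*

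(i) *$S\subset V_c(T)$ for some nn estimator $T$.*

(ii) *There is an nn estimator $T$, with $T_n$ a function of $R_n$ alone, such that $\Lambda(T,f)<c$ for all $f\in\mathcal F$ with $\log f(x)\in S$.*

(iii) *$S$ is a countable union of sets, each of which is $c'$-thin for some $c'<c$.*

*Proof.* Every real number is of the form $\log f(x)$ with $f\in\mathcal F$, so (ii) implies (i). By Theorem 1, (i) implies (iii). To derive (ii) from (iii), we construct an estimator for one thin set and then combine countably many such estimators.

*Step 1: One thin set.* Let $S_0$ be $b$-thin with $0<b<c$, and choose $\varepsilon>0$ with $b+\varepsilon<c$. We construct Borel functions $\tau_n$ of $\hat\theta_n$ such that
$$|\tau_n-\hat\theta_n|\le3r_n\ \text{ always},\qquad\limsup_{n\to\infty}\frac{|\tau_n-\theta|}{r_n}\le b+\varepsilon\quad\text{a.s.},\tag{3.1}$$
the second for every $f\in\mathcal F$ with $\theta$ in the closure $\bar S_0$. For the finitely many $n$ with $7r_n>1$, put $\tau_n=\hat\theta_n$. For the others, let $i(n)$ be the level of $r_n$.

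There is a constant $C_2$ such that the level of every number in $(br_n,7r_n)$ is within $C_2$ of $i(n)$. Put
$$v_i(\vartheta)=\min\{u_{i'}(\vartheta):i'\ge1,\ |i'-i|\le C_2\}.$$
These numbers still satisfy (2.3), since $\beta$ is bounded on $[0,2]$ and the ratios $i/i'$ are bounded above and below. By (2.4),
$$v_{i(n)}(\vartheta)+v_{i(n)}(\vartheta')\le2b\qquad\text{if }br_n<|\vartheta-\vartheta'|<7r_n.\tag{3.2}$$
For $\vartheta\in\bar S_0\setminus S_0$, choose points of $S_0$ tending to $\vartheta$ along which every $v_i$ converges, and let $v_i(\vartheta)$ be the limit. Condition (2.3) extends to $\bar S_0$ by Fatou's lemma. So does (3.2), because its hypothesis is an open condition.

Consider the set of candidates
$$\Theta_n=\{\vartheta\in\bar S_0:|\hat\theta_n-\vartheta|<(v_{i(n)}(\vartheta)+\varepsilon)r_n\}.$$
Every candidate lies within $3r_n$ of $\hat\theta_n$. If two candidates are more than $br_n$ apart, then (3.2) applies to them and shows that they are less than $2(b+\varepsilon)r_n$ apart. Thus $\Theta_n$ has diameter at most $2(b+\varepsilon)r_n$. Put
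$$\tau_n=\tfrac12(\inf\Theta_n+\sup\Theta_n),$$
and $\tau_n=\hat\theta_n$ if $\Theta_n$ is empty. This is a Borel function of $\hat\theta_n$, since each of the conditions $\sup\Theta_n>s$ and $\inf\Theta_n<s$ holds on an open set of values of $\hat\theta_n$.

To prove (3.1) it remains to show that a true value $\theta\in\bar S_0$ is eventually a candidate. The numbers $t$ for which $e^{-\varphi(t)}$ has level $i$ form an interval. By (2.1), its points are of size $i^{1/\gamma+o(1)}$ and its length is $i^{(1-\gamma)/\gamma+o(1)}$. Adding the bound of Lemma 1 over the corresponding blocks gives, for large $i$,
$$P_f\{\theta\notin\Theta_n\text{ for some }n\text{ with }i(n)=i\}\le i^{-\beta(v_i(\theta)+\varepsilon)+o(1)}\le i^{-\beta(v_i(\theta))}.$$
These bounds are summable by (2.3), and the Borel–Cantelli lemma proves (3.1).

*Step 2: Countably many sets.* We use a least-index rule of the kind found in Cover (1973) and Dembo and Peres (1994). Write $S=\bigcup_{m\ge1}S_m$ as in (iii), and let $\tau_n^{(m)}$ be the estimator of Step 1 for $S_m$. Let $\hat m_n$ be the least $m$ with $\operatorname{dist}(\hat\theta_n,\bar S_m)\le2r_n$. If there is none, put $\hat m_n=\infty$ and $\tau_n^{(\infty)}=\hat\theta_n$.

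By Lemma 1, almost surely $|\hat\theta_n-\theta|\le2r_n$ for large $n$. Hence
$$\hat m_n\to\inf\{m:\theta\in\bar S_m\}\qquad\text{a.s.},\tag{3.3}$$
where $\inf\emptyset=\infty$. The estimator $T_n=\exp\tau_n^{(\hat m_n)}$ satisfies (ii). ∎

The best constant available on a nonempty set $S$ is
$$c^*(S)=\inf_T\ \sup\{\Lambda(T,f):f\in\mathcal F,\ \log f(x)\in S\},$$
where the infimum is over all nn estimators. Lemma 1 gives $c^*(S)\le1$. When $\gamma>0$, every bounded set is $c$-thin for $c>1$, as one sees by taking $u_i\equiv\min(c,2)$. Theorem 2 therefore gives the deterministic formula
$$c^*(S)=\inf\{c>0:S\text{ is a countable union of }c\text{-thin sets}\}\qquad(\gamma>0).\tag{3.4}$$
The next result shows how closely dimension controls this quantity.

**THEOREM 3.** *Assume (2.1). If $S$ is countable, then $c^*(S)=0$. If $S$ is uncountable and $\operatorname{Ldim}S=d$, then*
$$\kappa(d)\le c^*(S)\le\frac{1+\kappa(d)}2.\tag{3.5}$$
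*For every $d\in[0,1]$, each of the two bounds is attained by an uncountable compact set with $\operatorname{Ldim}=d$.*

*Proof.* For a single point $\vartheta$, let $\tau_n=\vartheta$ if $|\hat\theta_n-\vartheta|\le2r_n$, and $\tau_n=\hat\theta_n$ otherwise. Combining these estimators by (3.3) gives $\Lambda=0$ on any countable set, for every $\gamma$.

Let $S$ be uncountable. If $c^*(S)<c\le1$, then $S\subset V_c(T)$ for some $T$. Theorem 1 gives $c^2>1-\gamma$ and $d\le\beta(c)$, that is, $c\ge\kappa(d)$. This proves the first inequality in (3.5). If $\gamma=0$ or $d=1$, then $\kappa(d)=1$ and both bounds are equalities; an interval is an example with $d=1$. Below we assume that $d<1$ and, except in computing dimensions, that $\gamma>0$.

*Step 1: The upper bound.* By (3.4) it suffices to prove that, for bounded $S$,
$$\operatorname{ldim}S<d'<1\quad\Longrightarrow\quad S\text{ is }c\text{-thin for every }c>\tfrac12(1+\kappa(d')).\tag{3.6}$$
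Choose $d''$ with $\operatorname{ldim}S<d''<d'$. Let $\pi_J$ be the uniform distribution on a $2^{-J}$-net of $S$ with at most $N_J(S)$ points, and let $\pi=\sum_JJ^{-2}\pi_J$. Write $\pi(\theta,r)$ for the mass of $[\theta-r,\theta+r]$. Then $\pi(\theta,2^{-J})\ge\exp(-CJ^{d''})$ for all $\theta\in S$ and $J\ge1$. Put
$$I(\theta)=\{i\ge1:\pi(\theta,2^{2-i})\ge2\pi(\theta,2^{-i-1})\}.$$
A telescoping product gives
$$2^{|I(\theta)\cap[1,J]|}\le\prod_{i=1}^J\frac{\pi(\theta,2^{2-i})}{\pi(\theta,2^{-i-1})}\le\left(\frac{\pi(\mathbf R)}{\pi(\theta,2^{-J-1})}\right)^3.$$
Hence $|I(\theta)\cap[1,J]|\le CJ^{d''}$, and $\sum_{i\in I(\theta)}i^{-d'}$ is bounded on $S$. For $0<\varepsilon<1$, set $u_i(\theta)=\kappa(d')$ if $i\in I(\theta)$ and $u_i(\theta)=1+\varepsilon$ otherwise. Then (2.3) holds.

Suppose that $|\theta-\theta'|$ has level $i$. The intervals of radius $2^{-i-1}$ about $\theta$ and $\theta'$ are disjoint, and both lie within $2^{2-i}$ of either point. If the one about $\theta$ has the smaller mass, then $i\in I(\theta)$; otherwise $i\in I(\theta')$. In both cases $u_i(\theta)+u_i(\theta')\le1+\varepsilon+\kappa(d')$. This proves (3.6).

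*Step 2: Two sets of dimension $d$.* Let $E=\{\lceil s^{1/d}\rceil:s=1,2,\dots\}$ if $d>0$, and $E=\{1,2,4,8,\dots\}$ if $d=0$. The counting function $e(L)=|E\cap[1,L]|$ tends to infinity and equals $L^{d+o(1)}$. For a set $F$ of positive integers put $\theta(F)=3\sum_{l\in F}4^{-l}$, and define
$$S'_d=\{\theta(F):F\subset E\},\qquad S''_d=\{\theta(F):|F\cap[1,L]|\le e(L)\text{ for all }L\}.$$
The first set prescribes where the nonzero digits may occur, and the second only how many there may be. Both are compact and uncountable, and $S'_d\subset S''_d$. No admissible $F$ is cofinite. So if two admissible sets first differ at $l$, the distance between the corresponding points lies in the open interval $(2\cdot4^{-l},4\cdot4^{-l})$ and has level $2l-1$.

Counting the possibilities for $F\cap[1,L]$ gives $N_{2L}(S''_d)\le(L+1)^{e(L)}$. In the other direction, choose $F\subset E$ by fair coin tossing. The resulting measure on $S'_d$ gives mass at most $2^{-e(L)}$ to any interval of length $4^{-L}$. Every countable cover of $S'_d$ has a member of positive outer measure, and that member has $N_{2L}\ge C^{-1}2^{e(L)}$. Hence $\operatorname{Ldim}S'_d=\operatorname{Ldim}S''_d=d$.

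For $\kappa(d)<c\le1$, put $u_i=c$ if $i=2l-1$ with $l\in E$, and $u_i=2$ otherwise. Since $\beta(c)>d$, these numbers show that $S'_d$ is $c$-thin. Thus $c^*(S'_d)=\kappa(d)$.

*Step 3: The set $S''_d$ attains the upper bound.* Suppose it does not. By (3.4), $S''_d$ is a countable union of $c$-thin sets for some $c$ with $2c<1+\kappa(d)$. The level of the distance between two distinct points of $S''_d$ is locally constant. The limiting argument after (3.2) therefore shows that the closures of these sets are also $c$-thin. By Baire's theorem, there are $L_0$ and an admissible $F_0\subset[1,L_0]$ such that
$$\{\theta(F)\in S''_d:F\cap[1,L_0]=F_0\}$$
is $c$-thin. Let $u_i$ be the associated numbers. Choose $d_1,d_2\in[0,1)$ with $\kappa(d_1)+\kappa(d_2)\ge2c$, taking $d_1<d$ if $d>0$ and $d_1=0$ if $d=0$.

For large $L$, put $M=e(L)-|F_0|$ and $\ell=2\lfloor L/(2M)\rfloor$, so that $M\ell\sim L$. Take $M$ consecutive segments of $\ell$ integers in $(L,2L]$. Choose $l_s$ uniformly from the $s$th segment, independently for $s=1,\dots,M$. The random set $F=F_0\cup\{l_1,\dots,l_M\}$ is admissible.

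Fix $l$ in the first half of the $s$th segment, put $i=2l-1$, and condition on $l_1,\dots,l_{s-1}$. An outcome with $l_s=l$ and an outcome with $l_s>l$ first differ at $l$. By (2.4), either all outcomes of the first kind have $u_i\le\kappa(d_1)$, or all outcomes of the second kind have $u_i\le\kappa(d_2)$. The first kind has probability $1/\ell$ and the second has probability at least $1/2$. Therefore
$$\mathbf E\,i^{-\beta(u_i(\theta(F)))}\ge\min\Big\{\frac{(4L)^{-d_1}}{\ell},\ \frac{(4L)^{-d_2}}2\Big\}.$$
Adding over the $M\ell/2$ choices of $l$ gives
$$\mathbf E\sum_ii^{-\beta(u_i(\theta(F)))}\ge\min\Big\{\frac{M(4L)^{-d_1}}2,\ \frac{M\ell\,(4L)^{-d_2}}4\Big\}.$$
The right side tends to infinity with $L$, contrary to (2.3). ∎

**COROLLARY 2.** *Assume (2.1).*

(a) *If $c>0$ and $1-\gamma<c^2\le1$, then*
$$\max_T\ \operatorname{Ldim}V_c(T)=1-\frac{1-c^2}{\gamma}.$$

(b) *When $\gamma>0$, a set $S$ is contained in some $V_1(T)$ if and only if it is a countable union of bounded sets with $\operatorname{ldim}<1$. When $\gamma=0$, this happens if and only if $S$ is at most countable. In either case $T$ can be chosen so that $\Lambda(T,f)\le1$ for all $f\in\mathcal F$, with strict inequality whenever $\log f(x)\in S$.*

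*Proof.* For (a), let $d_m\ge0$ increase strictly to $\beta(c)$. Each $S'_{d_m}$ is $c'$-thin for some $c'<c$. By Theorem 2 their union lies in some $V_c(T)$, and its dimension is $\beta(c)$. Theorem 1(c) gives the opposite inequality.

In (b), necessity follows from Theorem 1. For sufficiency, cover $S$ by sets $S_m$ which are single points or, by (3.6), are $c'$-thin for some $c'<1$. With the notation of (3.3), put
$$\log T_n=\hat\theta_n+\big(\tau_n^{(\hat m_n)}-\hat\theta_n\big)/\hat m_n.$$
If $\hat m_n\to\infty$, the correction is $o(r_n)$ and $\Lambda(T,f)\le1$. Otherwise $\hat m_n$ eventually equals some $m$ with $\theta\in\bar S_m$, as it does whenever $\theta\in S$. The estimator $\tau^{(m)}$ then has a constant $c_m<1$ at $f$, and $\Lambda(T,f)\le1-(1-c_m)/m<1$. ∎

*Remarks.*

3. For $k_n\sim n^a$ with $0<a<1$, the largest dimension in Corollary 2(a) is $c^2$. The sets $S'_0$ and $S''_0$ both have logarithmic dimension zero, but their best constants are $0$ and $1/2$. For $k_n\sim\exp\sqrt{\log n}$, the smallest value of $c^*$ on an uncountable set is $1/\sqrt2$. For $k_n\sim(\log n)^a$, the constant in (1.1) cannot be lowered on any uncountable set.

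4. The proofs use only Lemmas 1–3, the tail estimate (2.6), and the monotone likelihood ratio of a family in which $\hat\theta_n-\theta$ has a fixed law. All of these hold for an $N(\theta,1)$ sample, with $\hat\theta_n$ the sample mean, $r_n\sim(2\log\log n/n)^{1/2}$, and $Q_{n,\theta}$ the law of the sample. Theorems 1–3 therefore hold with $\gamma=1$ for permutation-symmetric estimators of a normal mean. For such estimators they supply the exact constant and the exceptional sets in the problem considered by Duchi and Haque (2024), whose bound does not require symmetry.

## Appendix

### A.1. Proof of Lemma 1

By monotonicity it suffices to treat a fixed $y>0$. Let $H(r)=P_f\{\|X_1-x\|\le r\}$. As in Ralescu (1995), we pass to the independent uniform variables $U_i=H(\|X_i-x\|)$, whose $k$th order statistic is $H(R_n)$. Put
$$Z_n(v)=\sum_{i\le n}(1\{U_i\le v\}-v).$$
Define $\rho_\pm$ by $nf(x)c_0\rho_\pm^p=k_ne^{\pm yr_n}$. By (2.2),
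$$nH(\rho_\pm)=k_n\pm(y+o(1))k_nr_n.$$
If $|\hat\theta_n-\theta|\ge yr_n$, then $R_n\le\rho_-$ or $R_n\ge\rho_+$. Almost surely this implies
$$\max_\pm|Z_n(H(\rho_\pm))|\ge(y+o(1))k_nr_n.\tag{A.1}$$

For fixed $n$, the process $Z_n(v)/(1-v)$ is a martingale in $v$. For $V<1$ and $s>0$, the supremum over $v\le V$ of $\exp\{\pm sZ_n(v)/(2(1-v))\}$ is a submartingale in $n$. Two applications of Doob's $L^2$ inequality give, with $s'=s/(1-V)$,
$$\mathbf E\max_{n\le N}\sup_{v\le V}e^{\pm sZ_n(v)/(1-v)}\le16\,\mathbf Ee^{\pm s'Z_N(V)}\le16\exp\{NV(e^{s'}-1-s')\}.$$
If $V\to0$ and $z/(NV)\to0$, the choice $s=z/(NV)$ yields
$$P\Big\{\max_{n\le N}\sup_{v\le V}|Z_n(v)|\ge z\Big\}\le32\exp\Big\{-(1+o(1))\frac{z^2}{2NV}\Big\}.\tag{A.2}$$

Fix $\varepsilon>0$. Because $\varphi'$ is bounded, each $D_j$ with $j$ large splits into a bounded number of intervals on which $n$ and $k_n$ vary by a factor of at most $1+\varepsilon$. On such an interval, with right endpoint $N$, take
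$$V=(1+\varepsilon)^3k_N/N,\qquad z=(1+\varepsilon)^{-1}y\sqrt{2k_N\log j}.$$
By (A.2), the probability that (A.1) occurs in this interval is at most $j^{-y^2(1+\varepsilon)^{-5}+o(1)}$. Since $\varepsilon$ is arbitrary, the stated bound follows. It is summable for $y>1$, which gives $\Lambda(g^*,f)\le1$. ∎

### A.2. Proof of Lemma 2

We use a standard consequence of the Hoeffding decomposition; compare Efron and Stein (1981) and Dembo, Kagan and Shepp (2001). Let $g$ be a bounded symmetric function of $X_1,\dots,X_{n'}$, and let $\sigma_s^2$ be the common variance of its components of order $s$. For $n\le n'$,
$$\operatorname{Var}\mathbf E(g\mid X_1,\dots,X_n)=\sum_{s=1}^{n}\binom ns\sigma_s^2\le\frac n{n'}\sum_{s=1}^{n'}\binom{n'}s\sigma_s^2=\frac n{n'}\operatorname{Var}g.$$
Choose $n_j\in D_j$ to maximize $P_f(A_n)$. Let $Y_j$ be the indicator of $A_{n_j}$, and let $p_j=\mathbf EY_j$. By the Cauchy–Schwarz inequality, for $j<j'$,
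$$\operatorname{Cov}(Y_j,Y_{j'})\le\sqrt{n_j/n_{j'}}\,\sqrt{p_jp_{j'}}\le e^{-(j'-j-1)/2}\,\frac{p_j+p_{j'}}2.$$
Hence $\operatorname{Var}\sum_{j\le J}Y_j\le C\sum_{j\le J}p_j$. If $\sum p_j=\infty$, Chebyshev's inequality shows that $\sum_{j\le J}Y_j\to\infty$ in probability, and so almost surely by monotonicity. This contradicts the hypothesis. ∎

### A.3. Proof of Lemma 3

On ordered $k$-tuples, $P_n$ has density
$$\frac{n!}{(n-k)!}\,(1-H(R_n))^{n-k}\prod_{i=1}^kf(X_{(i)}).$$
Put $h=f/f(x)-1$ and $L_n=dP_n/dQ_{n,\theta}$. By (2.5),
$$\log L_n=\sum_{i=0}^{k-1}\log\Big(1-\frac in\Big)+(n-k)\log(1-H(R_n))+G+\sum_{i=1}^k\log(1+h(X_{(i)})).\tag{A.3}$$

Let $\Gamma=\{|\hat\theta_n-\theta|<2r_n\}$. On $\Gamma$ we have $G=k+O(kr_n)$. By (2.2), there is a deterministic sequence $\eta_n=o(r_n)$ such that, on $\Gamma$, $|h|\le\eta_n$ throughout the ball of radius $R_n$ about $x$. Let $\bar h$ be the average of $h$ over this ball, so that $nH(R_n)=G(1+\bar h)$.

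Comparison with an integral shows that the first sum in (A.3) is $-k-(n-k)\log(1-k/n)+O(1)$. On $\Gamma$, the first three terms of (A.3) therefore add up to
$$G-k+(n-k)\log\Big(1+\frac{k-nH(R_n)}{n-k}\Big)+O(1)=-G\bar h+O\Big(1+\frac{k^2r_n^2}n\Big).$$
The last term is $\sum_{i\le k}h(X_{(i)})+O(k\eta_n^2)$, and $(k-G)\bar h=O(kr_n\eta_n)$. Since $k/n\to0$ and $kr_n^2\sim2\log\log n$, we obtain, uniformly on $\Gamma$,
$$\log L_n=W+o(\log\log n),\qquad W=\sum_{i=1}^{k-1}\big(h(X_{(i)})-\bar h\big).$$

Under $Q_{n,\theta}$ and given $R_n$, the first $k-1$ points are, apart from their order, independent and uniform on the ball. Hoeffding's lemma gives $\mathbf E(e^{sW}\mid R_n)\le\exp(s^2k\eta_n^2/2)$ on $\Gamma$. Thus, for every fixed real $s$,
$$\int_\Gamma L_n^s\,dQ_{n,\theta}\le(\log n)^{o(1)}.\tag{A.4}$$

Taking $s=-3/\eta$ and using Markov's inequality gives
$$Q_{n,\theta}\big(\Gamma\cap\{L_n<(\log n)^{-\eta}\}\big)\le(\log n)^{-3+o(1)}.$$
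By (2.6), $Q_{n,\theta}(\Gamma^c)=(\log n)^{-4+o(1)}$. Outside these two sets $dQ_{n,\theta}\le(\log n)^\eta\,dP_n$, which proves (i).

For (ii), Lemma 1 gives $P_n(\Gamma)\to1$. If $P_n(A)\ge1/2$, then for large $n$ the Cauchy–Schwarz inequality and (A.4) with $s=2$ yield
$$\tfrac1{16}\le P_n(A\cap\Gamma)^2\le(\log n)^{o(1)}\,Q_{n,\theta}(A).$$
This proves (ii). ∎
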